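\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\sgn}{\mathrm{sgn}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}

\title{On the Minimax Regret of Every Monotone Ranking Measure\\ with Top-$k$ Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online ranking with top-$k$ feedback, a learner repeatedly ranks $m$ objects and is told the relevance of the first $k$ only. \citet{CT17} and \citet{ZT23} found the minimax regret of several ranking measures by treating them case by case. We determine it for every bounded measure that does not penalize exchanging two objects so that the more relevant one comes first. The measure may be nonlinear, and relevance may be binary, graded or real-valued. For a nontrivial measure, one integer $h$, the hidden degree, decides the rate: the regret is $\Theta(T^{1/2})$ if $h=0$, $\Theta(T^{2/3})$ if $1\le h\le k$, and $\Theta(T)$ if $h>k$. In particular, the fast rate occurs exactly when the game reduces to a bandit problem through rankings that the measure cannot tell apart. We also find the worst-case dependence on $m$ for fixed $k$. Every measure with sublinear regret has regret $O(m^{k/3}T^{2/3}\log m)$, every measure with the fast rate has regret $O(\sqrt{m^kT\log m})$, and both bounds are tight up to the logarithm.
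\end{abstract}

\section{Introduction}

A ranking system is judged on a whole list, but relevance judgments are expensive and are often collected only near the top. \citet{CT17} modeled this as a game of $T$ rounds. The learner ranks $m$ objects, is scored by a ranking measure, and sees the relevance of the $k$ objects it placed first. Many measures are in use, so a basic question is which of them can be optimized from such feedback, and how fast.

Answers are known for particular measures. \citet{CT17} proved $O(T^{2/3})$ regret for Pairwise Loss (PL), Discounted Cumulative Gain (DCG) and Precision@$n$ (P@$n$). For $k=1$ they proved matching lower bounds for PL and DCG, and linear regret for three normalized measures. \citet{ZT23} settled PL, DCG and P@$n$ for all $k$ under binary relevance. The first two have regret $\Theta(T^{2/3})$ unless $k\ge m-1$, whereas P@$n$ has regret $\Theta(T^{1/2})$ already at $k=1$. The reason is that P@$n$ has duplicate actions: its top $n$ objects can be reordered at no cost, and different orders give different feedback. It is natural to ask whether some other measure could be easy for a different reason.

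These results rest on the classification of finite partial monitoring games \citep{Bartok14,LS19a,LS19b}. To apply it, one lists the pairs of neighboring actions and checks an observability condition for each pair. For a measure that is linear in relevance, an optimal ranking is found by sorting, and the neighbors have a simple description. This description is lost for nonlinear measures such as Expected Reciprocal Rank \citep{Chapelle09}. For PL with $m$ grades, even finding an optimal ranking includes Kemeny rank aggregation, which is NP-hard \citep{BTT89}. With real-valued relevance the finite classification does not apply, and games with infinitely many outcomes can have any regret exponent between $1/2$ and $1$ \citep{Lattimore22}.

\textbf{Our contributions:} We classify all monotone ranking measures, for every $k$ and every ordered set of grades. Only the four classical rates occur, and an explicit condition on the finite differences of the measure decides among them. The mechanism that \citet{ZT23} found for P@$n$ turns out to be the only route to $T^{1/2}$ regret, once terms that do not depend on the ranking are discarded. The proof avoids listing the neighbors by showing that exchanges of adjacent ranks already exhibit every obstruction. We then prove that a measure of low degree must discount ranks away from the two ends of the list. This leads to upper bounds whose constants are uniform over measures and sets of grades, and whose worst-case dependence on $m$ is tight up to a logarithm.

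The closest result on the dependence on $m$ is due to \citet{CHW21}. They obtained the rate $\widetilde\Theta(\sqrt{m^dT})$ for combinatorial bandits whose reward is a degree-$d$ polynomial of a sum over a fixed number of chosen arms. The reward is observed in their model, so the distinction between the three nontrivial rates does not arise.

\section{Notations and Problem Setup}

Proofs are collected in the appendix.

We use the model of \citet{CT17} with an arbitrary totally ordered set $\Omega$ of relevance grades. There are $m\ge2$ objects, and $1\le k\le m$. A ranking is a permutation $\sigma$ of $[m]=\{1,\dots,m\}$, where $\sigma(i)$ is the object at rank $i$. The set of rankings is $\Sigma$, and $s_i\in\Sigma$ exchanges $i$ and $i+1$. For a relevance vector $R\in\Omega^m$, the vector $R\circ\sigma=(R(\sigma(1)),\dots,R(\sigma(m)))$ lists the grades in ranked order. Tuples of ranks or objects always have distinct entries, and permutations act on them entrywise.

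A ranking measure is a function $F:\Omega^m\to[0,1]$, known to the learner and treated as a gain. An oblivious adversary fixes $R_1,\dots,R_T$. In round $t$ the learner chooses a possibly random $\sigma_t$, gains $F(R_t\circ\sigma_t)$, and observes only the first $k$ entries of $R_t\circ\sigma_t$. The minimax regret is
\[
\Reg_T^*=\inf_{\text{learner}}\ \sup_{R_1,\dots,R_T}\Big\{\max_{\sigma}\sum_{t=1}^TF(R_t\circ\sigma)-\E\sum_{t=1}^TF(R_t\circ\sigma_t)\Big\}.
\]
A function on $\Omega^m$ is \emph{symmetric} if permuting its arguments never changes it. Adding a symmetric function to $F$ does not affect the regret.

\section{Ranking Measures}\label{sec:measures}

We make one assumption throughout. It is the classical property of being decreasing in transposition \citep{HPS77}.

\begin{ass}[Monotonicity]\label{ass:mono}
If $i<j$, $x_i\ge x_j$, and $x'$ is obtained from $x$ by exchanging entries $i$ and $j$, then $F(x)\ge F(x')$.
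\end{ass}

The following examples are understood to be rescaled to $[0,1]$. In them, $\psi:\Omega\to[0,1]$ is nondecreasing and nonconstant, and it vanishes at some grade.

\textbf{Positional measures.} Here $F(x)=\sum_iw_i\psi(x_i)$, where $w_1\ge\dots\ge w_m$ are not all equal. Examples are DCG, its truncation DCG@$n$, and P@$n$ for $n<m$. Binary PL has the same regret as a positional measure \citep{Ailon14}.

\textbf{Graded Pairwise Loss.} Here $F(x)=-\sum_{i<j}\I(x_i<x_j)$ and $|\Omega|\ge3$.

\textbf{Expected Reciprocal Rank (ERR@$n$).} For $1\le n\le m$,
\[
F(x)=\sum_{i\le n}\frac{\psi(x_i)}{i}\prod_{l<i}(1-\psi(x_l)).
\]
Reciprocal rank is the case $\Omega=\{0,1\}$ and $\psi(x)=x$.

\textbf{Three measures for binary relevance.} Let $n<m$. Truncated Average Precision (AP@$n$), normalized by $n\ge2$, is $\frac1n\sum_{i\le j\le n}x_ix_j/j$. The F-score $F_1$@$n$ is $2\sum_{i\le n}x_i/(n+\sum_{i\le m}x_i)$. A \emph{count utility} is $q(x_1+\dots+x_n)$, where $q$ is a polynomial of degree between $1$ and $n$ that is nondecreasing on $\{0,\dots,n\}$.

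\begin{rem}
Multiplication by a nonnegative symmetric function preserves Assumption~\ref{ass:mono}. Normalized measures such as NDCG, AUC and AP are therefore covered too.
\end{rem}

\section{Summary of Results}

Section~\ref{sec:prelim} attaches two integers to a measure: its degree $d$, and its hidden degree $h\le d$, which depends on $k$. Suppose that the measure is not symmetric.
\begin{enumerate}
\item The minimax regret is $\Theta(T^{1/2})$ if $h=0$, $\Theta(T^{2/3})$ if $1\le h\le k$, and $\Theta(T)$ if $h>k$ (Theorem~\ref{thm:main}).
\item If $h\le k$, the regret is $O\big(\sqrt{m^dT\log m}+\I(h\ge1)\,m^{h/3}T^{2/3}\log m\big)$, with a constant that depends only on $k$ (Theorem~\ref{thm:upper}).
\item For every measure with a fixed cutoff, the first term is tight up to the logarithm. So is the second when $h=1$, or when the last $h$ ranks within the cutoff interact (Theorem~\ref{thm:lower}).
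\end{enumerate}

\section{Partial Monitoring, Duplicates and Interactions}\label{sec:prelim}

\subsection{A Short Review of Partial Monitoring}

In a finite game, the cell of an action is the set of outcome distributions under which it is optimal. Two actions with full-dimensional cells are neighbors if their cells meet in a set of codimension one. The game is locally observable if the loss difference of any two neighbors can be estimated without bias by playing only actions that are optimal throughout this set. A locally observable game with at least one pair of neighbors has regret $\Theta(T^{1/2})$ \citep[Theorem~9]{LS19b}. We use this fact only in Remark~\ref{rem:mono}. Our upper bounds use the following result, which places no restriction on the set of outcomes.

\begin{thm}[{\citealp[Theorem~1]{LS19b}}]\label{thm:minimax}
In a partial monitoring game with finitely many actions and losses in $[0,1]$, the minimax regret equals the supremum, over finitely supported priors on outcome sequences, of the smallest expected regret of a learner who knows the prior.
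\end{thm}

\subsection{The Hidden Degree of a Ranking Measure}

\begin{defn}[Blocks]
A rank $i<m$ is a \textbf{break} if $F(x)\ne F(x\circ s_i)$ for some $x$. Cutting $[m]$ after each break gives intervals called \textbf{blocks}. The group of permutations that map every block to itself is denoted by $\Gamma$.
\end{defn}

For $g\in\Gamma$, the rankings $\sigma$ and $\sigma g$ are duplicates: they have the same gain on every relevance vector. Lemma~\ref{lem:tilt} will show that there are no other duplicates.

\begin{defn}[Visible and hidden ranks]
A set or tuple of ranks is \textbf{visible} if it is contained in $g([k])$ for some $g\in\Gamma$. Otherwise it is \textbf{hidden}.
\end{defn}

Thus a visible set is one that can be inspected in a single round by playing a duplicate. If $\{a+1,\dots,b\}$ is the block containing $k$, then
\begin{equation}\label{eq:hidden}
S\text{ is hidden}\iff S\not\subseteq[b]\ \text{ or }\ |S\setminus[a]|>k-a .
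\end{equation}

Next we split $F$ into finite differences. This is the anchored decomposition; see \citet{Kuo10}. Fix any grade $o\in\Omega$. For $J\subseteq[m]$, let $x^J$ agree with $x$ on $J$ and equal $o$ elsewhere.

\begin{defn}[Interactions]
For $S\subseteq[m]$, let
\[
F_S(x)=\sum_{J\subseteq S}(-1)^{|S\setminus J|}F(x^J).
\]
If the tuple $u=(u_1,\dots,u_j)$ lists $S$, the \textbf{interaction} $f_u:\Omega^j\to\mathbb R$ is defined by $f_u(x_{u_1},\dots,x_{u_j})=F_S(x)$.
\end{defn}

For binary relevance and $o=0$, the function $F_S$ is simply the term $c_S\prod_{i\in S}x_i$ in the multilinear expansion of $F$.

\begin{lem}[Basic properties]\label{lem:basic}
(a) We have $F(x^J)=\sum_{S\subseteq J}F_S(x)$. Moreover, $F_S(x)=0$ if, for some $i\in S$, either $x_i=o$ or $F$ does not depend on coordinate $i$.

(b) For $\pi\in\Sigma$, the interaction of $x\mapsto F(x\circ\pi)$ at $u$ is $f_{\pi^{-1}u}$. Hence $f_{gu}=f_u$ for $g\in\Gamma$, and $F$ is symmetric if and only if $f_u$ depends only on the length of $u$.
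\end{lem}

\begin{defn}[Degree and hidden degree]
The \textbf{degree} $d$ is the largest $j$ for which two tuples of length $j$ have different interactions. The \textbf{hidden degree} $h$ is the largest $j$ for which two hidden tuples of length $j$ have different interactions. Each is $0$ if no such $j$ exists.
\end{defn}

The two thresholds for $h$ have the following meaning.

\begin{lem}[Estimating the gain]\label{lem:meaning}
For $\Pi\subseteq\Sigma$, consider representations
\begin{equation}\label{eq:rep}
F(x)=\Psi(x)+\sum_{\pi\in\Pi}v_\pi(x_{\pi(1)},\dots,x_{\pi(k)})
\end{equation}
with $\Psi$ symmetric and each $v_\pi$ bounded. One exists with $\Pi=\Sigma$ if and only if $h\le k$, which is equivalent to $d\le k$. One exists with $\Pi=\Gamma$ if and only if $h=0$.
\end{lem}

\section{Minimax Regret Rates for All Monotone Measures}\label{sec:class}

We first find distributions under which any monotone measure behaves like a positional one. Call a finite set $\Omega_0\subseteq\Omega$ \emph{sufficient} if it contains $o$ and every break is witnessed by some $x\in\Omega_0^m$. Given such a set, let $\mu$ be uniform on $\Omega_0^m$. Choose a strictly increasing $\varphi:\Omega_0\to[-1,1]$ whose values sum to zero. For $\theta_1\ge\dots\ge\theta_m\ge0$ with sum at most $1/2$, define
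\[
p_\theta(R)=\mu(R)\Big(1+\sum_{l=1}^m\theta_l\,\varphi(R(l))\Big),\qquad \omega_i=\E_{x\sim\mu}[F(x)\varphi(x_i)].
\]
Then $p_\theta$ is a probability distribution, and $p_\theta\ge\mu/2$. The \emph{gap} of a ranking under a distribution is the amount by which its expected gain falls short of the best one.

\begin{lem}[Optimal actions under $p_\theta$]\label{lem:tilt}
We have $\omega_i\ge\omega_{i+1}$, with strict inequality exactly at the breaks. The gap of $\sigma$ under $p_\theta$ is
\begin{equation}\label{eq:gap}
\sum_{i=1}^{m-1}(\omega_i-\omega_{i+1})\sum_{l\le i}\big(\theta_l-\theta_{\sigma(l)}\big).
\end{equation}
The optimal rankings are exactly those of the form $\pi g$ with $\theta\circ\pi=\theta$ and $g\in\Gamma$.
\end{lem}

If $\theta$ is strictly decreasing, the optimal set is $\Gamma$, so the identity has no other duplicates. If the only tie is $\theta_i=\theta_{i+1}$, the optimal set is $\Gamma\cup s_i\Gamma$. A nonlinear measure may have many other ties between rankings, but the next lemma shows that these ones are enough.

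\begin{lem}[An adjacent exchange witnesses the hidden degree]\label{lem:witness}
If $h\ge1$, there are a break $i$ and a tuple $u$ of length $h$ such that $u$ and $s_iu$ are both hidden and $f_u\ne f_{s_iu}$.
\end{lem}

We can now state the main theorem.

\begin{thm}[Classification of ranking measures]\label{thm:main}
For every totally ordered set of grades, every $F$ satisfying Assumption~\ref{ass:mono}, and every $1\le k\le m$,
\[
\Reg_T^*=\begin{cases}
0,& d=0,\\
\Theta(T^{1/2}),& d\ge1\text{ and }h=0,\\
\Theta(T^{2/3}),& 1\le h\le k,\\
\Theta(T),& h>k.
\end{cases}
\]
The constants may depend on $F$, $m$ and $k$. The lower bounds hold even against i.i.d.\ relevance vectors.
\end{thm}

\begin{cor}[Rates for common measures]\label{cor:table}
The measures of Section~\ref{sec:measures} have the following minimax rates.
\begin{center}\upshape\small
\begin{tabular}{llll}
\toprule
Measure & $\Theta(T)$ & $\Theta(T^{2/3})$ & $\Theta(T^{1/2})$\\
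\midrule
Positional & never & $|\{w_k,\dots,w_m\}|\ge3$ & $|\{w_k,\dots,w_m\}|\le2$\\
Graded PL & $k=1$ & $2\le k<m$ & $k=m$\\
ERR@$n$ & $k<\min(n,m-1)$ & never & $k\ge\min(n,m-1)$\\
AP@$n$ & $k=1$ & $2\le k<n$ & $k\ge n$\\
$F_1$@$n$ & $k\le m-2$ & never & $k\ge m-1$\\
Count utility & $k<\deg q$ & never & $k\ge\deg q$\\
\bottomrule
\end{tabular}
\end{center}
\end{cor}

\textbf{Discussion.} The first row contains all the rates of \citet{ZT23}. The second shows that their rates for PL are special to binary relevance. With a third grade, top-$1$ feedback gives linear regret and top-$(m-1)$ feedback no longer gives the fast rate. For ERR, a single additional judgment takes the regret from $T$ to $T^{1/2}$.

By Lemma~\ref{lem:meaning}, every ranking game with the fast rate reduces to a bandit problem. When a bandit algorithm selects $\sigma$, play $\sigma g$ for a uniform $g\in\Gamma$ and report $|\Gamma|\,v_g(\text{feedback})$ as the reward. This reward is bounded. Its mean is $F(R\circ\sigma)-\Psi(R)$, and the second term cancels from the regret. For instance, Exp4 \citep{Auer02} then has regret $O(\sqrt{T\log N})$ against any $N$ context-dependent ranking policies, with a constant depending on the game.

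\begin{rem}[Monotonicity is needed]\label{rem:mono}
Let $m=3$, $k=1$, $\Omega=\{0,1\}$ and $F(x)=(1+x_2-x_3)/2$. Then $h=1$. The cells correspond to the six orderings of the expected relevances. Rank $1$ carries the middle weight, so two neighbors differ by exchanging their top objects. Their gain difference is a multiple of the difference of these two relevances. The game is therefore locally observable, and its regret is $\Theta(T^{1/2})$.
\end{rem}

\section{Obtaining the Minimax Dependence on the Number of Objects}\label{sec:m}

Theorem~\ref{thm:main} would say little about long lists if its constants grew like the number of actions, which is $m!$. We now show that they grow polynomially for fixed $k$, and we find the worst-case exponent. Assume $d\ge1$, and let $C_d$ denote constants that depend only on $d$.

To \emph{center} a measure, subtract its symmetrization $\frac1{m!}\sum_\pi F(x\circ\pi)$. By Lemma~\ref{lem:basic}, this subtracts from each $f_u$ the average interaction over tuples of the same length. Centering preserves the regret, monotonicity, the blocks, $d$ and $h$. A centered measure satisfies $|F|\le1$ and $F_S=0$ for $|S|>d$.

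\begin{lem}[Low degree forces discounting]\label{lem:discount}
Let $F$ be centered, and let $\rho(i)=\min(i,m+1-i)$. Changing the grade at rank $i$ changes $F$ by at most $C_d/\rho(i)$. Moreover, $\sum_{S\ni i}F_S(x)^2\le C_d/\rho(i)^2$ for all $x$.
\end{lem}

We use this lemma for interactions of length at most $h$. Longer interactions are controlled by symmetry. Partition $[m]$ into at most $k+1$ intervals: the blocks that meet $[k]$, and the remaining ranks, if any. Two tuples of length $j$ have the same \emph{type} if corresponding entries lie in the same interval. By \eqref{eq:hidden}, each type is entirely visible or entirely hidden, and a visible type is a single $\Gamma$-orbit. A \emph{class} of length $j$ is either a visible type or the set of all hidden tuples of length $j$, when this set is nonempty.

\begin{lem}[Large classes have small interactions]\label{lem:class}
Let $F$ be centered and let $h<j\le d$. All tuples in a class $\mathcal C$ of length $j$ have the same interaction $f_{\mathcal C}$, and $\sum_{\mathcal C}|\mathcal C|\,\|f_{\mathcal C}\|_\infty\le C_dk^d$.
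\end{lem}

By Theorem~\ref{thm:minimax}, it is enough to give a strategy for each finitely supported prior. Let $\sigma^*$ be the best ranking in hindsight, with ties broken by a fixed rule. Algorithm~\ref{alg} combines Thompson sampling with the use of duplicates from \citet{ZT23}.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\State \textbf{Input} a finitely supported prior on $(R_1,\dots,R_T)$, and $\gamma\in[0,1/2]$
\For{$t=1,\dots,T$}
\State Draw $\sigma_t'$ from the posterior distribution of $\sigma^*$, and draw $g_t$ uniformly from $\Gamma$
\State With probability $1-\gamma$ play $\sigma_t=\sigma_t'g_t$; otherwise play a uniform $\sigma_t\in\Sigma$
\State Observe the top $k$ grades and update the posterior
\EndFor
\end{algorithmic}
\caption{Thompson sampling with a random duplicate}\label{alg}
\end{algorithm}

\begin{thm}[Uniform upper bound]\label{thm:upper}
If $1\le d\le k$, then for all $m\ge2$ and $T\ge1$,
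\[
\Reg_T^*\le C_d\Big(k^d\sqrt{m^dT\log m}+\I(h\ge1)\,m^{h/3}T^{2/3}\log m\Big).
\]
\end{thm}

For lower bounds we let $m$ grow while the measure stays fixed. A \emph{cutoff measure} has the form $F(x)=F_0(x_1,\dots,x_n)$, with $n$ and $F_0$ independent of $m$. Its $d$ and $h$ are the same for all $m>\max(n,k)$.

\begin{thm}[Lower bounds for cutoff measures]\label{thm:lower}
Fix $k$ and a monotone cutoff measure with $1\le d\le k$. There are $c>0$ and $m_0$ such that the following hold for all $m\ge m_0$ and $T\ge1$.

(a) $\Reg_T^*\ge c\min(T,\sqrt{m^dT})$.

(b) Suppose that $h\ge1$ and that there is a set $S$ of size $h$, with $F_S\ne0$, such that the $h$ consecutive ranks starting at $\min S$ form a hidden set. Then $\Reg_T^*\ge c\min(T,m^{h/3}T^{2/3})$.

The condition in (b) always holds if $h=1$, or if $h\ge1$ and $F_{\{n-h+1,\dots,n\}}\ne0$.
\end{thm}

\begin{cor}[The hardest learnable measures]\label{cor:worst}
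Fix $k$. For $m$ large enough and $T\ge m^k$, the suprema over monotone measures satisfy
\begin{align*}
c_k\,m^{k/3}T^{2/3}&\le\sup_{F:\,h\le k}\Reg_T^*\le C_k\,m^{k/3}T^{2/3}\log m,\\
c_k\sqrt{m^kT}&\le\sup_{F:\,h=0}\Reg_T^*\le C_k\sqrt{m^kT\log m}.
\end{align*}
The lower bounds hold already for binary relevance.
\end{cor}

\textbf{Discussion.} Fix $n$ and $k$, let $T\ge m^d$, and ignore factors of $\log m$. Then AP@$n$ has regret of order $m^{2/3}T^{2/3}$ for $2\le k<n$, and $m\sqrt T$ for $k\ge n$. ERR@$n$ has regret of order $m^{n/2}\sqrt T$ for $k\ge n$. The lower bounds in Corollary~\ref{cor:worst} use measures that ignore all but $2k$ ranks. Hence, in the worst case, scoring the entire list costs at most a logarithmic factor more than scoring its first $2k$ entries.

\section{Conclusion}

We have determined the minimax regret rate of every monotone ranking measure under top-$k$ feedback. Sublinear regret is possible exactly when the gain can be estimated, up to a symmetric term, from the feedback of arbitrary rankings. The fast rate is possible exactly when duplicates suffice for this estimate.

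Three questions remain. We do not know whether the extra condition in Theorem~\ref{thm:lower}(b) can be removed when $h\ge2$. For an individual measure without a cutoff, the dependence on $m$ may be better than Theorem~\ref{thm:upper} states. Finally, that theorem passes through a minimax argument and does not provide an efficient algorithm.

\appendix

\section{Proofs for Section~\ref{sec:prelim}}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:basic}}]
The first identity is M\"obius inversion. If $x_i=o$, or if $F$ ignores coordinate $i$, then the terms $J$ and $J\cup\{i\}$ cancel in the definition of $F_S$. This proves (a).

If $x$ has grade $z_l$ at position $u_l$, then $x\circ\pi$ has that grade at position $\pi^{-1}(u_l)$. This gives the first claim of (b). The others follow because, by (a), a function is determined by its interactions and its value at $(o,\dots,o)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:meaning}}]
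All tuples longer than $k$ are hidden, so $h\le k$ is equivalent to $d\le k$. Call a set or tuple \emph{covered} if it lies in $\pi([k])$ for some $\pi\in\Pi$. For both choices of $\Pi$, the stated condition says that, for each $j$, all uncovered tuples of length $j$ have a common interaction $f^{(j)}$.

If \eqref{eq:rep} holds, then Lemma~\ref{lem:basic}(a) shows that $F$ and $\Psi$ have the same interaction at every uncovered tuple. The condition follows from Lemma~\ref{lem:basic}(b).

Conversely, assume the condition. Reordering an uncovered tuple leaves it uncovered, so $f^{(j)}$ is symmetric in its arguments. Put $f^{(j)}=0$ if every tuple of length $j$ is covered. The function $\Psi(x)=\sum_{S\ne\emptyset}f^{(|S|)}(x|_S)$ is symmetric. The uncovered terms cancel in $F-\Psi$, which is therefore a finite sum of bounded functions, each depending on a covered set. Grouping these terms gives \eqref{eq:rep}.
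\end{proof}

\section{Proofs for Section~\ref{sec:class}}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:tilt}}]
Since $\mu$ is invariant under permutations,
\[
\omega_i-\omega_{i+1}=\tfrac12\,\E_\mu\big[(F(x)-F(x\circ s_i))(\varphi(x_i)-\varphi(x_{i+1}))\big].
\]
The integrand is nonnegative by Assumption~\ref{ass:mono}. It vanishes identically if $i$ is not a break. At a witness of a break, both factors are nonzero. This proves the first claim.

The expected gain of $\sigma$ under $p_\theta$ is $\E_\mu F+\sum_i\omega_i\theta_{\sigma(i)}$. Summation by parts shows that the expected gain of the identity exceeds it by \eqref{eq:gap}. Each inner sum there is nonnegative, so the identity is optimal. Further, $\sigma$ is optimal if and only if, at every break $i$, the objects in $\sigma([i])$ carry the $i$ largest values of $\theta$. Equivalently, every block receives the same multiset of values under $\sigma$ as under the identity. This means that $\theta\circ\sigma=\theta\circ g$ for some $g\in\Gamma$. Take $\pi=\sigma g^{-1}$.
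\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:witness}}]
By \eqref{eq:hidden}, a hidden set stays hidden when one of its ranks is replaced by a larger rank outside the set. Form a graph on the hidden tuples of length $h$ by joining $u$ to $s_iu$ whenever both are hidden. We show that it is connected.

If $u$ does not list the last $h$ ranks, it contains some $i<m$ but not $i+1$. Then $s_iu$ is hidden and has a larger sum of entries. Repeating this step leads to an ordering of the last $h$ ranks. All such orderings are then hidden, and they are connected to one another by the exchanges $s_i$ with $m-h<i<m$.

By the definition of $h$, the map $u\mapsto f_u$ is not constant on the graph. It therefore changes along some edge $\{u,s_iu\}$. By Lemma~\ref{lem:basic}(b), $s_i\notin\Gamma$, so $i$ is a break.
\end{proof}

All our lower bounds use the next lemma, which packages the change-of-measure arguments of \citet{Auer02}, \citet{Bartok14} and \citet{Alon15}. We say that $\sigma$ \emph{detects} a signed measure on $\Omega_0^m$ if its marginal on the objects $\sigma([k])$ is nonzero.

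\begin{lem}[Testing bound]\label{lem:test}
Let $p\ge\mu/2$ be a distribution on $\Omega_0^m$ under which every suboptimal ranking has gap at least $\Delta\in(0,1]$. Let $\nu_1,\dots,\nu_M$ be signed measures of total mass zero with $|\nu_e|\le L\mu$. Put $B_e(\sigma)=\sum_R\nu_e(R)F(R\circ\sigma)$. Suppose that there are $p$-optimal rankings $\tau_1,\dots,\tau_M$ and $\kappa>0$ such that
\begin{equation}\label{eq:sep}
\frac1M\sum_{e}\big(B_e(\tau_e)-B_e(\sigma)\big)\ge\kappa\quad\text{for every $p$-optimal }\sigma.
\end{equation}
Suppose also that each ranking detects at most $D$ of the $\nu_e$. Then, for some $c>0$ depending only on $\Delta,L,\kappa$:

(i) $\Reg_T^*\ge c\min(T,\sqrt{MT/D})$, where $M/0=\infty$;

(ii) if no $p$-optimal ranking detects any $\nu_e$, then $\Reg_T^*\ge c\min(T,(M/D)^{1/3}T^{2/3})$.
\end{lem}

\begin{proof}
Fix a learner, and let $W$ be its worst-case regret. For $0<\varepsilon\le\Delta/(4L)$, the distribution $p_e=p+\varepsilon\nu_e$ is at least $\mu/4$. Let $\Prob_0$ and $\Prob_e$ be the laws of the actions and feedback when the relevance vectors are i.i.d.\ from $p$ and $p_e$. Let $N$ be the expected number of rounds, under $\Prob_0$, in which the ranking played detects some $\nu_e$. Note that $N$ does not depend on $\varepsilon$.

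We have $|B_e|\le L$ and hence $\kappa\le2L$. Define $Q_e(\sigma)=B_e(\tau_e)-B_e(\sigma)$ for $p$-optimal $\sigma$, and $Q_e(\sigma)=\kappa$ otherwise. Then $|Q_e|\le2L$ and $\frac1M\sum_eQ_e(\sigma)\ge\kappa$ for all $\sigma$. Under $p_e$, the expected gain of $\tau_e$ exceeds that of $\sigma$ by at least $\varepsilon Q_e(\sigma)$. For $p$-suboptimal $\sigma$, this holds because $\Delta-2L\varepsilon\ge2L\varepsilon\ge\varepsilon\kappa$. Therefore
\[
W\ge\frac\varepsilon M\sum_e\E_e\sum_tQ_e(\sigma_t)\ge\varepsilon T\Big(\kappa-\frac{4L}M\sum_e\TV(\Prob_0,\Prob_e)\Big).
\]
A round that does not detect $\nu_e$ contributes nothing to the chain rule for $\KL(\Prob_0\|\Prob_e)$. Any other round contributes at most
\[
\KL(p\|p_e)\le\sum_R\frac{\varepsilon^2\nu_e(R)^2}{p_e(R)}\le4L^2\varepsilon^2.
\]
So $\sum_e\KL(\Prob_0\|\Prob_e)\le4L^2\varepsilon^2DN$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $L\varepsilon\sqrt{2DN/M}$. The choice
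\[
\varepsilon=\min\Big\{\frac\Delta{4L},\ \frac{\kappa}{12L^2}\sqrt{\frac M{DN}}\Big\}
\]
now gives $W\ge\varepsilon\kappa T/2$. For (i), use $N\le T$. For (ii), the regret under $\Prob_0$ is at least $\Delta N$, so $N\le W/\Delta$. Substituting this bound and solving for $W$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
If $d=0$, then $F$ is symmetric and the regret is zero. The upper bounds in the other cases follow from $\Reg_T^*\le T$ and from Theorem~\ref{thm:upper}, whose proof does not use the present theorem.

Let $d\ge1$. Choose a break $i$ and a tuple $u$, of length $j$ say, with $f_u\ne f_{s_iu}$. These exist because adjacent exchanges generate $\Sigma$. If $h\ge1$, take the ones given by Lemma~\ref{lem:witness}. Fix $z\in\Omega^j$ with $f_u(z)\ne f_{s_iu}(z)$, and a sufficient $\Omega_0$ containing the entries of $z$. Let $p=p_\theta$, where the only tie in $\theta$ is $\theta_i=\theta_{i+1}$. By Lemma~\ref{lem:tilt}, the optimal set is $\Gamma\cup s_i\Gamma$. The finitely many other rankings have positive gaps.

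Regard $u$ also as a tuple of objects. Let $\nu$ be the product measure with factor $\delta_{z_l}-\delta_o$ at object $u_l$ and factor $\delta_o$ at every other object. By Lemma~\ref{lem:basic}(b),
\[
\sum_R\nu(R)F(R\circ\sigma)=f_{\sigma^{-1}u}(z).
\]
This equals $f_u(z)$ on $\Gamma$ and $f_{s_iu}(z)$ on $s_i\Gamma$. Apply Lemma~\ref{lem:test} to $\nu_1=\nu$ and $\nu_2=-\nu$, with $L=|\Omega_0|^m$. Let $\tau_e$ be whichever of the identity and $s_i$ has the larger $B_e$. Then \eqref{eq:sep} holds with $\kappa=|f_u(z)-f_{s_iu}(z)|/2$. Part (i) with $D=2$ gives $\Reg_T^*\ge cT^{1/2}$.

Each factor $\delta_{z_l}-\delta_o$ has mass zero, so $\sigma$ detects $\nu$ only if $u$ lies in $\sigma([k])$. Suppose that $h\ge1$. Detection by $g\in\Gamma$ would make $u$ visible, and detection by $s_ig$ would make $s_iu$ visible. Both are excluded, so part (ii) gives $\Reg_T^*\ge cT^{2/3}$. If $h>k$, then $u$ has more than $k$ entries and no ranking detects $\nu$. Part (i) with $D=0$ gives $\Reg_T^*\ge cT$.
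\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:table}}]
We take $o$ with $\psi(o)=0$, and $o=0$ for binary relevance. Write $\nabla$ for the forward difference. Monotonicity is immediate for positional measures, $F_1$@$n$ and count utilities. We check it for the other measures below.

\emph{Positional measures.} The only interactions are $f_{(i)}=w_i\psi$, so $d=1$. The blocks are the level sets of $w$. A single rank is hidden exactly when it lies after the block containing $k$. So $h=0$ if at most one block follows that block, and $h=1$ otherwise.

\emph{Graded PL.} Putting two grades $\alpha<\beta$ in the right order changes their loss against a grade $y$ ranked between them from $\I(\alpha<y)+\I(y<\beta)$ to $\I(\beta<y)+\I(y<\alpha)$, which is no larger. Their loss against other grades is unchanged, and their own pair improves. Thus $F$ is monotone, and every block is a single rank. Interactions of length above $2$ vanish. For $i<j$ and distinct grades $y,z,o$,
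\[
f_{(i,j)}(y,z)-f_{(j,i)}(y,z)=\sgn(y-z)+\sgn(z-o)+\sgn(o-y)=\pm1,
\]
where $\sgn$ records the outcome of the comparison. For $k<m$, both $(m-1,m)$ and $(m,m-1)$ are hidden, so $h=2$. For $k=m$, nothing is hidden.

\emph{ERR@$n$.} By summation by parts, $F$ is a nonnegative combination of the monotone functions $1-\prod_{l\le i}(1-\psi(x_l))$. For nonempty $S\subseteq[n]$,
\[
F_S(x)=\frac{(-1)^{|S|-1}}{\max S}\prod_{i\in S}\psi(x_i),
\]
and $F_S=0$ for $S\not\subseteq[n]$. Hence $d=\min(n,m-1)$. If $k\ge n$, every hidden set leaves $[n]$. If $n=m$ and $k=m-1$, every hidden set has maximum $m$. In both cases $h=0$.

\emph{AP@$n$.} If the relevant objects have ranks $i_1<i_2<\cdots$, then $F=\frac1n\sum_{l:\,i_l\le n}l/i_l$, which is monotone. The breaks are $1,\dots,n$. Each subset $S$ of $[n]$ of size one or two has coefficient $1/(n\max S)$, and all other coefficients vanish. So $d=2$. For $k<n$, the hidden pairs $(n-1,n)$ and $(n,n+1)$ give $h=2$. For $k\ge n$, every hidden set leaves $[n]$, so $h=0$.

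\emph{$F_1$@$n$.} Let $\phi(r)=2/(n+r)$. The coefficient of a set $S$ of size $j\ge1$ is
\[
|S\cap[n]|\,\nabla^{j-1}\phi(1)=|S\cap[n]|\,\frac{2(-1)^{j-1}(j-1)!}{(n+1)\cdots(n+j)}.
\]
Hence $d=m-1$. For $k=m-1$, a hidden set contains the whole block $\{n+1,\dots,m\}$. Its size then determines its coefficient, so $h=0$. For $k=m$, nothing is hidden.

\emph{Count utilities.} A set $S\subseteq[n]$ has coefficient $\nabla^{|S|}q(0)$, and other sets have coefficient zero. So $d=\deg q$. Since $[n]$ is a block, its subsets of size at most $k$ are visible. Thus $h=0$ for $k\ge d$.
\end{proof}

\section{Proofs for Section~\ref{sec:m}}

The value of $C_d$ may change from line to line. By the equivalence of norms on a finite-dimensional space, we have the following fact.
\begin{quote}
$(\ast)$ If a polynomial of degree at most $d$ in $j\le d$ variables is bounded in absolute value by $K$ on $[1/2,1]^j$, then its coefficients are bounded by $C_dK$.
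\end{quote}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:discount}}]
Write $x^{l\to\beta}$ for $x$ with entry $l$ replaced by $\beta$. For any $x$, $\beta$ and $J\subseteq[m]$, we claim that
\begin{equation}\label{eq:sens}
\Big|\sum_{l\in J}\big(F(x^{l\to\beta})-F(x)\big)\Big|\le C_d .
\end{equation}
This is a standard bound on the sensitivity of a bounded polynomial; see \citet{Filmus16}. To prove it, replace each entry in $J$ by $\beta$ independently with probability $s$. Since $F$ is a sum of functions of at most $d$ coordinates, its expected value is a polynomial in $s$ of degree at most $d$. This polynomial is bounded by $1$ on $[0,1]$, and its linear coefficient is the sum in \eqref{eq:sens}. Now apply $(\ast)$.

Fix a rank $i$, grades $\alpha<\beta$, and $x$ with $x_i=\alpha$. Form a random set $J$ containing $i$ and, independently, each other rank with probability $s$. Let $X$ equal $\alpha$ on $J$ and agree with $x$ elsewhere. Put $Y=F(X^{i\to\beta})-F(X)$. For $l\in J$, monotonicity shows that $F(X^{l\to\beta})-F(X)$ is at least $Y$ when $l\le i$, and at most $Y$ when $l\ge i$. Applying \eqref{eq:sens} to these two parts of $J$ gives
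\[
-\frac{C_d}{|J\cap\{i,\dots,m\}|}\le Y\le\frac{C_d}{|J\cap[i]|}.
\]
A binomial variable $V$ with parameters $r-1$ and $s$ satisfies $\E[1/(1+V)]\le1/(rs)$. Hence $|\E Y|\le C_d/\rho(i)$ for $s\in[1/2,1]$. But $\E Y$ is a polynomial in $s$ of degree at most $d$, and its constant term is $F(x^{i\to\beta})-F(x)$. The first claim follows from $(\ast)$.

For the second claim, fix any $x$ and consider the multilinear polynomial
\[
P(y)=\sum_{S\ni i}F_S(x)\prod_{l\in S}y_l.
\]
At the indicator vector of a set $J$, it equals $F(x^J)-F(x^{J\setminus\{i\}})$. So $|P|\le C_d/\rho(i)$ on $[0,1]^m$. Applying $(\ast)$ to $s\mapsto P(sy)$ bounds each homogeneous part $P_j$ by $C_d/\rho(i)$ on $[0,1]^m$. Substitute $y_l=(1+\xi_l)/2$ with $\xi\in\{-1,1\}^m$. For $|S|=j$ and $i\in S$, the Fourier coefficient of $P_j$ at $S$ is $2^{-j}F_S(x)$. Parseval's identity, summed over $j\le d$, completes the proof.
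\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:class}}]
The interaction is constant on a visible type by $\Gamma$-invariance, and on the hidden tuples because $j>h$. In particular it is constant on every type $\mathcal T$. There are at most $(k+1)^j$ types, so it is enough to show that $|\mathcal T|\,\|f_{\mathcal T}\|_\infty\le C_d$.

Let the entries of $\mathcal T$ lie in the intervals $I_1,\dots,I_j$, which need not be distinct. An interval $I$ that occurs $r$ times has at least $r$ elements, so it contains $r$ disjoint sets of size $\lfloor|I|/r\rfloor\ge|I|/(2d)$. We can therefore choose disjoint sets $V_l\subseteq I_l$ with $\prod_l|V_l|\ge(2d)^{-j}|\mathcal T|$.

Fix $z\in\Omega^j$. Independently give each rank in $V_l$ the grade $z_l$ with probability $y_l$, and give all remaining ranks the grade $o$. The expectation of $F$ is a polynomial in $y_1,\dots,y_j$ of degree at most $d$, bounded by $1$ on $[0,1]^j$. By Lemma~\ref{lem:basic}(a), the coefficient of $y_1\cdots y_j$ is
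\[
\sum_{u\in V_1\times\dots\times V_j}f_u(z)=f_{\mathcal T}(z)\prod_l|V_l|.
\]
By $(\ast)$, its absolute value is at most $C_d$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
By Theorem~\ref{thm:minimax}, it suffices to bound the expected regret of Algorithm~\ref{alg} under an arbitrary finitely supported prior. We may center $F$. We follow the information-theoretic method of \citet{RV16}, and Part 1 uses a sum of binary entropies as in \citet{BS20}.

A subscript $t$ on a probability, expectation, covariance or mutual information denotes conditioning on the actions and feedback before round $t$. For a function $Z$ of $\sigma^*$, let $\mathcal J_t(Z)$ be its conditional mutual information with the action and feedback of round $t$. Given the past, $\sigma_t$ is independent of the relevance vectors. Together with the chain rule, this gives
\begin{equation}\label{eq:info}
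\mathcal J_t(Z)=\sum_\sigma\Prob_t(\sigma_t=\sigma)\,I_t\big(Z;R_t|_{\sigma([k])}\big),\qquad \E\sum_t\mathcal J_t(Z)\le H(Z),
\end{equation}
where $H$ is entropy. Duplicates have equal gains, and any two gains in a round differ by at most $1$. The expected regret is therefore at most
\[
\gamma T+\sum_{j=1}^d\E\sum_{t=1}^Tr_{t,j},\qquad r_{t,j}=\sum_{|S|=j}\E_t\big[F_S(R_t\circ\sigma^*)-F_S(R_t\circ\sigma'_t)\big].
\]
Given the past, $\sigma_t'$ has the same law as $\sigma^*$ and is independent of $R_t$.

\textbf{Part 1: lengths $j>h$.} Let $A$ range over the tuples of $j$ objects, and let $R_t(A)$ be the tuple of their grades. Then
\[
r_{t,j}=\frac1{j!}\sum_{\mathcal C}\sum_A\Cov_t\Big(\I\big((\sigma^*)^{-1}A\in\mathcal C\big),\ f_{\mathcal C}(R_t(A))\Big).
\]
If $Z$ is a Bernoulli variable with mean $q$, then
\begin{equation}\label{eq:cov}
|\Cov(Z,f(Y))|\le\|f\|_\infty\sqrt{2q(1-q)\,I(Z;Y)}.
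\end{equation}
Indeed, let $v$ be the total variation distance between the two conditional laws of $Y$. The left side is at most $2q(1-q)\|f\|_\infty v$. Pinsker's inequality gives $I(Z;Y)\ge2q(1-q)^2v^2+2(1-q)q^2v^2=2q(1-q)v^2$.

Fix a class $\mathcal C$. Put $Z_A=\I((\sigma^*)^{-1}A\in\mathcal C)$ and $q_{t,A}=\E_tZ_A$, and note that $\sum_AZ_A=|\mathcal C|$. Suppose that $(\sigma'_t)^{-1}A$ has a visible type $\mathcal T$. Then $(\sigma'_tg_t)^{-1}A$ is uniform on $\mathcal T$, so it lies in $[k]$ with probability at least $1/|\mathcal T|\ge m^{-j}$. Since $\gamma\le1/2$,
\[
\Prob_t\big(A\text{ lies in }\sigma_t([k])\big)\ge\begin{cases}q_{t,A}/(2|\mathcal C|),&\mathcal C\text{ visible},\\ (1-q_{t,A})/(2m^j),&\mathcal C\text{ hidden}.\end{cases}
\]
Let $\lambda_{t,A}=|\mathcal C|$ in the first case and $\lambda_{t,A}=m^jq_{t,A}$ in the second. In both cases, \eqref{eq:info} and data processing give
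\[
q_{t,A}(1-q_{t,A})\,I_t(Z_A;R_t(A))\le2\lambda_{t,A}\,\mathcal J_t(Z_A),\qquad\text{and}\quad\sum_A\lambda_{t,A}\le m^j|\mathcal C|.
\]
The binary entropy at $q$ is concave and at most $q\log(e/q)$, so $\sum_AH(Z_A)\le|\mathcal C|\log(em^j)$. By \eqref{eq:cov} and Cauchy--Schwarz, the contribution of $\mathcal C$ to $\E\sum_tr_{t,j}$ is at most
\[
2\|f_{\mathcal C}\|_\infty\,\E\sum_{t,A}\sqrt{\lambda_{t,A}\mathcal J_t(Z_A)}\le2|\mathcal C|\,\|f_{\mathcal C}\|_\infty\sqrt{m^jT\log(em^j)}.
\]
Summing over the classes with Lemma~\ref{lem:class}, we obtain
\begin{equation}\label{eq:easy}
\E\sum_tr_{t,j}\le C_dk^d\sqrt{m^dT\log m}.
\end{equation}

\textbf{Part 2: lengths $1\le j\le h$.} Assume $\gamma>0$. For $0\le\ell\le\lceil\log_2m\rceil$, let $U_\ell=\{i:\rho(i)<2^\ell\}$. These sets increase from $\emptyset$ to $[m]$, and $|U_\ell|\le2^{\ell+1}$. For $\ell\ge1$, let $\mathcal S_\ell$ consist of the $j$-subsets of $U_\ell$ that are not contained in $U_{\ell-1}$. Every $j$-subset of $[m]$ belongs to exactly one $\mathcal S_\ell$. By Lemma~\ref{lem:discount},
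\begin{equation}\label{eq:level}
\sum_{S\in\mathcal S_\ell}F_S(x)^2\le\sum_{i\in U_\ell\setminus U_{\ell-1}}\frac{C_d}{\rho(i)^2}\le C_d2^{-\ell}\quad\text{for all }x.
\end{equation}
Fix $\ell$. Let $Z$ and $Z'$ be the restrictions of $\sigma^*$ and $\sigma_t'$ to $U_\ell$, so that $H(Z)\le2^{\ell+1}\log m$. For a set $A$ of $j$ objects, define
\[
\Phi_A(\sigma|_{U_\ell},R|_A)=\I(\sigma^{-1}A\in\mathcal S_\ell)\,F_{\sigma^{-1}A}(R\circ\sigma).
\]
The right side depends only on the two displayed arguments. By \eqref{eq:level}, $\sum_A\Phi_A^2\le C_d2^{-\ell}$ for all $\sigma$ and $R$.

For any two distributions $P,Q$ on a finite set,
\[
|\E_P\Phi-\E_Q\Phi|\le\sqrt{2(\E_P\Phi^2+\E_Q\Phi^2)\,\KL(P\|Q)}.
\]
This follows from $P-Q=(\sqrt P+\sqrt Q)(\sqrt P-\sqrt Q)$, Cauchy--Schwarz, and $\sum(\sqrt P-\sqrt Q)^2\le\KL(P\|Q)$. Apply it to the conditional laws of $(Z,R_t|_A)$ and $(Z',R_t|_A)$, whose divergence is $I_t(Z;R_t|_A)$. Summing over $A$ with Cauchy--Schwarz shows that the contribution of $\mathcal S_\ell$ to $r_{t,j}$ is at most
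\[
\Big(C_d2^{-\ell}\sum_AI_t(Z;R_t|_A)\Big)^{1/2}\le\Big(C_d2^{-\ell}\,\frac{m^j}{\gamma}\,\mathcal J_t(Z)\Big)^{1/2}.
\]
The last step uses \eqref{eq:info}: with probability $\gamma$ the ranking is uniform, and then its first $j\le k$ objects form a uniform $j$-set. Now sum over $t$, using Cauchy--Schwarz and $\E\sum_t\mathcal J_t(Z)\le2^{\ell+1}\log m$. The powers of $2$ cancel, so each $\ell$ contributes at most $C_d\sqrt{m^jT\log m/\gamma}$. Thus
\begin{equation}\label{eq:hard}
\E\sum_tr_{t,j}\le C_d\sqrt{m^hT(\log m)^3/\gamma}.
\end{equation}

\textbf{Part 3: choice of $\gamma$.} If $h=0$, take $\gamma=0$ and use \eqref{eq:easy}. Otherwise let $\gamma=(m^h/T)^{1/3}\log m$. If $\gamma\le1/2$, the theorem follows from \eqref{eq:easy} and \eqref{eq:hard}. If not, then $\Reg_T^*\le T\le2m^{h/3}T^{2/3}\log m$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Let $m>\max(n,k)$. Any set containing rank $m$ has zero interaction. By \eqref{eq:hidden}, if some $j$-set is hidden, then so is the set of the last $j$ ranks. Hence $d$ is the largest size of a set with $F_S\ne0$. Likewise, $h$ is the largest size of a hidden set with $F_S\ne0$, or $0$ if there is none. Such sets lie in $[n]$, and their visibility does not depend on $m$. This also proves the last sentence of the theorem: the case $h=1$ is immediate, and if some $h$-subset of $[n]$ is hidden, then so is $\{n-h+1,\dots,n\}$.

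We prove (a) and (b) together. For (a), let $j=d$ and $r=0$, and take any $d$-set $S$ with $F_S\ne0$. For (b), let $j=h$, take the given $S$, and let $r=\min S-1$. In case (b), every $h$-subset of $\{r+1,\dots,m\}$ is hidden by \eqref{eq:hidden}, and so is every superset of $S$. Thus, in both cases, $F_{S'}=0$ whenever $S'\supsetneq S$.

Let $u$ list $S$, and fix $z$ with $\eta=|f_u(z)|>0$. Choose a sufficient $\Omega_0$ that contains the entries of $z$. Both $\Omega_0$ and $\varphi$ can be chosen independently of $m$. Let $p=p_\theta$ with $\theta_l=\I(l\le r)/(2n)$. The numbers $\omega_1,\dots,\omega_n$ do not depend on $m$, and $\omega_i=0$ for $i>n$. By \eqref{eq:gap}, all positive gaps are bounded below independently of $m$.

There are $M=\binom{m-r}{j}$ sets $A=\{A_1<\dots<A_j\}$ of objects in $\{r+1,\dots,m\}$. For each of them, take the product measure with factor $\delta_{z_l}-\delta_o$ at $A_l$ and the uniform distribution on $\Omega_0$ at every other object. Multiply it by the sign of $f_u(z)$, and call the result $\nu_A$. It has total mass zero, and $|\nu_A|\le L\mu$ with $L=|\Omega_0|^j$.

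Let $\tau_A$ be a ranking that fixes $1,\dots,r$ and maps each $u_l$ to $A_l$. It is $p$-optimal by Lemma~\ref{lem:tilt}. When $F(R\circ\tau_A)$ is integrated against $\nu_A$, only the terms $F_{S'}$ with $S'\supseteq S$ can contribute. So $B_A(\tau_A)=\eta$. For any $\sigma$, we have $B_A(\sigma)=0$ unless $A\subseteq\sigma([n])$. Consequently,
\[
\frac1M\sum_A\big(B_A(\tau_A)-B_A(\sigma)\big)\ge\eta-\frac LM\binom nj\ge\frac\eta2
\]
for $m$ large enough. A ranking detects $\nu_A$ only if $A\subseteq\sigma([k])$, so we may take $D=\binom kj$. Since $M/D\ge cm^j$, Lemma~\ref{lem:test}(i) proves (a).

In case (b), a $p$-optimal ranking has the form $\pi g$, where $\pi$ preserves $[r]$ and $g\in\Gamma$. If it detected $\nu_A$, then $\pi^{-1}A\subseteq g([k])$ would be a visible $h$-subset of $\{r+1,\dots,m\}$. No such subset exists, so Lemma~\ref{lem:test}(ii) proves (b).
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:worst}}]
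The upper bounds follow from Theorem~\ref{thm:upper}, since $h\le d\le k$ and $\sqrt{m^kT}\le m^{k/3}T^{2/3}$ for $T\ge m^k$.

For the lower bounds, take $\Omega=\{0,1\}$ and $m>2k$. The measure $x_1\cdots x_k$ has $d=k$ and $h=0$, so Theorem~\ref{thm:lower}(a) gives the second bound. For the first, let
\[
F(x)=\frac{2(x_1+\dots+x_k)+x_{k+1}\cdots x_{2k}}{2k+1}.
\]
Exchanging a relevant object with an irrelevant one in the top $k$ raises the numerator by at least $1$. No other exchange that moves a relevant object up can lower the product. So $F$ is monotone, with breaks at $k$ and $2k$. The set $\{k+1,\dots,2k\}$ is hidden and has a nonzero interaction, so $d=h=k$ and Theorem~\ref{thm:lower}(b) applies.
\end{proof}

\end{document}
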